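\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\def\q{\hfill\rule{0.5ex}{1.3ex}}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1}}
\title{Dynamic multi-resource allocation: a doubly logarithmic core and constant Nash welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the allocation of $m$ divisible resources to arriving agents with positive Leontief demands, when nothing can be taken back. The dynamic {\it dominant resource fairness} (DRF) mechanism may leave a group with an $O(1/m)$ fraction of what it could obtain from its own equal shares. We prove that the best fraction which can be guaranteed to every group at every step is $\Theta(1/\log\log m)$. The same bound holds for proportional fairness. It is attained together with sharing incentives and dynamic envy freeness. A strategyproof mechanism attains $\Omega(\epsilon/(\log\log m)^2)$ if sharing incentives are relaxed by a factor $1-\epsilon$. Moreover, we give a strategyproof, dynamically envy-free mechanism with exact sharing incentives whose competitive ratio for Nash welfare is an absolute constant. No other power mean with exponent at most one admits a constant ratio. The three mechanisms keep resources in reserve, so they are not dynamically Pareto optimal.

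\section{Introduction}

Users of a cloud system need several resources at once, and in different proportions. For such {\it Leontief} preferences, Ghodsi et al.\ \cite{Ghodsi} proposed the {\it dominant resource fairness} (DRF) mechanism. One of its basic properties is that no user would prefer to leave with an equal share of the system. A pooled system should also be attractive to {\it groups} of users, who could leave and share a smaller system. This requirement defines the {\it core}. When all users are known, it is met by the proportionally fair allocation \cite{Kelly}, which maximizes the Nash welfare.

The static problem has been studied from several directions. Gutman and Nisan \cite{Gutman} related multi-resource fairness to market equilibria. Parkes et al.\ \cite{Parkes} showed that fairness or strategyproofness costs a factor $m$ in the sum of utilities, where $m$ is the number of resources. Cole, Gkatzelis and Goel \cite{Cole} designed a strategyproof mechanism that gives every agent at least $1/e$ of its proportionally fair utility.

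Kash, Procaccia and Shah \cite{Kash} introduced a model in which agents arrive over time and allocations are irrevocable. They proposed two mechanisms, dynamic DRF and cautious LP. Li, Liu, Zhang and Zhang \cite{Li}, whose note is our starting point, gave a competitive analysis of dynamic DRF. They showed that its ratio is of order $1/m$ for both the sum and the minimum of the dominant shares. Friedman, Psomas and Vardi \cite{Friedman} studied a model that permits a few revocations. Recently, Jiang et al.\ \cite{Jiang} explored the trade-off between fairness and utility in the model of \cite{Kash} experimentally.

In neighboring online models the known losses are logarithmic or larger. Goel, Meyerson and Plotkin \cite{Goel} and Buchbinder and Naor \cite{Buchbinder} obtained polylogarithmic guarantees for coordinate-wise fair routing. When goods rather than agents arrive, Banerjee et al.\ \cite{Banerjee22,Banerjee23} obtained logarithmic guarantees for Nash welfare and proportional fairness from predictions of total values. For the model of \cite{Kash}, we know of no earlier guarantee for the core or for Nash welfare better than the trivial $1/m$. It is natural to ask how much of this loss is caused by arrivals and irrevocability.

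In this paper, we show that very little of it is. The optimal ratio for the core and for proportional fairness is $\Theta(1/\log\log m)$ (Theorems 1 and 2). The optimal ratio for Nash welfare is a constant, and Nash welfare is the only power mean with this property (Theorem 3). A constant Nash ratio is compatible with the sharing incentives, dynamic envy freeness and strategyproofness of dynamic DRF (Theorem 4). If sharing incentives are slightly relaxed, strategyproofness at most squares the loss for the core (Theorem 5). The guarantees hold at every step and for any number of agents. The constants are not optimized, and several are large.

Section 2 describes the model. Section 3 determines the competitive ratios. Section 4 presents the strategyproof mechanisms, and Section 5 lists the remaining questions.

\section{Dynamic Multi-resource Allocation}

We use the model of \cite{Kash,Li}, with all quantities multiplied by the number $n$ of agents. Thus each of the $m$ divisible resources has $n$ units. Agent $k$ arrives at {\it step} $k$, never departs, and reports a {\it normalized demand vector} $d_k\in(0,1]^m$ with $\max_r d_{kr}=1$. Its utility for a bundle $A$ is $\min_r A_r/d_{kr}$. Write $[k]=\{1,\ldots,k\}$. For a nonnegative vector $x$ indexed by agents, let
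\[
U(x)=\sum_i x_id_i,\qquad \|x\|=\max_r U_r(x),
\]
and let $x_S$ be the restriction of $x$ to a set $S$. Note that $x_i\le\|x\|$.

At step $k$, a mechanism knows $d_1,\ldots,d_k$ and gives each agent $i\le k$ a bundle $x_i^kd_i$. We call $x_i^k$ the {\it share} of $i$. The allocation must be {\it feasible} and {\it irrevocable}:
\[
\|x^k\|\le k,\qquad x_i^k\ge x_i^{k-1}\quad\text{for } i<k.
\]
Let $\lambda(d,d')=\min_r d'_r/d_r$. For normalized vectors, $\lambda=\lambda(d,d')$ satisfies $\lambda\le1$ and $\lambda d\le d'$. Agent $i$ {\it envies} $j$ at step $k$ if $\lambda(d_i,d_j)x_j^k>x_i^k$. The following properties are from \cite{Kash}, and each is required at every step $k$.
\begin{itemize}
\item {\it Sharing incentives} (SI): $x_i^k\ge1$ for all $i\le k$.
\item {\it Dynamic envy freeness} (DEF): if $i$ envies $j$, then $j<i$ and $x_j^k=x_j^{i-1}$.
\item {\it Strategyproofness} (SP): no agent can raise its utility at step $k$ by a false report, whatever the other reports are.
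\item {\it Dynamic Pareto optimality} (DPO): $\|x^k\|=k$.
\end{itemize}
We will verify DEF through the following condition:
\begin{quote}
$(*)$ At each step, nobody envies an agent who arrives or whose share rises at that step.
\end{quote}
Indeed, suppose that $i$ envies $j$, and let $t$ be the last step so far at which $j$ arrived or was raised. If $t\ge i$, then $i$ already envied $j$ at step $t$. So $(*)$ gives $t<i$, which is DEF.

For $\alpha>0$, a mechanism is in the {\it $\alpha$-core} if, on every instance,
\begin{equation}\label{core}
\|x_S^k\|\ge\alpha|S|\qquad\text{for all } k \text{ and all } S\subseteq[k].
\end{equation}
Equivalently, no group $S$ can use $|S|$ units of each resource to give every member $i$ more than $x_i^k/\alpha$. A mechanism is {\it $\alpha$-proportionally fair} ($\alpha$-PF) if its shares are positive and
\begin{equation}\label{pf}
\sum_{i\le k}\frac{w_i}{x_i^k}\le\frac{\|w\|}{\alpha}\qquad\text{for all } k \text{ and all } w\ge0.
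\end{equation}
Taking $w=x_S^k$ shows that (\ref{pf}) implies (\ref{core}).

For $p\in[-\infty,1]$, the {\it $p$-mean} of $x^k$ is $(\frac1k\sum_i(x_i^k)^p)^{1/p}$, with the usual limits. The cases $p=1$ and $p=-\infty$ correspond to the maxsum and maxmin objectives of \cite{Li}. The case $p=0$ is the {\it Nash welfare} $(\prod_ix_i^k)^{1/k}$. As in \cite{Li}, the {\it competitive ratio} is the infimum, over instances and steps $k$, of the value of $x^k$ divided by the largest value of any $w\in\mathbb R_+^k$ with $\|w\|\le k$.

We need one standard fact about the static problem. For a set of $t$ agents, let $z$ maximize $\prod_iz_i$ subject to $\|z\|\le1$. We call $z$ their {\it unit Nash allocation}. The optimality conditions give a probability vector $\pi$ on the resources with
\begin{equation}\label{nash}
\pi\cdot d_i=\frac1{tz_i},\qquad\text{and hence}\qquad \sum_i\frac{w_i}{z_i}\le t\|w\|\quad\text{for all } w\ge0.
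\end{equation}
So $\alpha=1$ would be possible if allocations could be revoked.

The two existing mechanisms are far from this. In the following examples $m\ge4$, and every agent has one demand equal to $1$ and all others equal to $1/m^2$.

Dynamic DRF sets $x_i^k=\max\{x_i^{k-1},M^k\}$, where $x_k^{k-1}=0$ and $M^k$ is as large as feasible. It has all four properties above \cite{Kash}. Take $n=m$ and an integer $a\ge2$. Let $S$ consist of the agents $i\not\equiv1\pmod a$. Agent $i$ has dominant resource $i$ if $i\in S$, and dominant resource $1$ otherwise. Then $M^k\le k/\lceil k/a\rceil\le a$, so no share exceeds $a$ and $\|x_S^m\|\le2a$. With $a=2$, the core ratio is $O(1/m)$. At step $m$ it is feasible to give share $m/2$ to the members of $S$ and share $1$ to the others. With $a=\lceil\ln m\rceil$, the Nash ratio is therefore $O(\log m/m)$.

Cautious LP allows no envy at all \cite{Kash}. Take $n=2m$, and let the first $m$ agents have distinct dominant resources. Since $m$ copies of any one of them may follow, all shares at step $m$ are below $2$. Thus its core ratio and Nash ratio are both $O(1/m)$.

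\section{Competitive ratios analysis}

\subsection{The core objective}

Our mechanism gives agent $i$ the share $x_i^k=1+b_i^k$, where $b_i^k\ge0$ is a {\it bonus}. Let
\[
P=2+\ln m,\qquad \gamma=\frac1{32\ln(44P)}.
\]
At step $k$, put $b_k^{k-1}=0$ and let $b^k$ be the unique solution of the convex program
\begin{equation}\label{prog}
\left\{\begin{aligned}
&\text{Maximize }\ \gamma\sum_{i\le k}\ln(1+b_i)-\|U(b)\|_P\\
&b_i\ge b_i^{k-1},\ \forall i\le k.\quad\text{(irrevocable)}
\end{aligned}\right.
\end{equation}
Here $\|\cdot\|_P$ is the $\ell_P$ norm on $\mathbb R^m$. The program has no capacity constraint, so the main task is to prove feasibility.

Replacing the maximum load by an $\ell_P$ norm is standard in online load balancing; see \cite{Awerbuch95}. Charging the cost to the growth of logarithmic utilities follows \cite{Banerjee22,Banerjee23}. Bounding the largest price of each resource over time is used for mixed packing and covering in \cite{Bhaskar}. The new point is that the last two estimates can be composed. Roughly, the price bound says that shares grow by an average factor of only $O(\log m)$, and the mechanism pays for the logarithm of this growth.

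\head{Theorem 1.} The mechanism defined by (\ref{prog}) is feasible, satisfies SI and DEF, and is $(\gamma/e)$-PF. In particular, it is in the $\Omega(1/\log\log m)$-core.

\noindent{\bf Proof.} SI and irrevocability are immediate. Write $U^t=U(b^t)$ and $N_t=\|U^t\|_P$, with $N_0=0$. Both are nondecreasing in $t$. Let $Q=P/(P-1)$. The optimality conditions of (\ref{prog}) give a subgradient $\mu^t\ge0$ of $\|\cdot\|_P$ at $U^t$, with $\|\mu^t\|_Q\le1$, such that for all $i\le t$,
\begin{equation}\label{kkt}
\frac{\gamma}{x_i^t}\le\mu^t\cdot d_i,\qquad\text{with equality if } b_i^t>b_i^{t-1}.
\end{equation}
If $N_t>0$, then $\mu_r^t=(U_r^t/N_t)^{P-1}$. If $N_t=0$, no equality is required, and we obtain $\mu^t\ge0$ by taking absolute values.

By (\ref{kkt}) and H\"older's inequality,
\[
\gamma\sum_{i\le t}\frac{w_i}{x_i^t}\le\|U(w)\|_P\le m^{1/P}\|w\|\le e\|w\|,
\]
which is $(\gamma/e)$-PF. If $b_j^t>b_j^{t-1}$, then for every $i\le t$,
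\[
\lambda(d_i,d_j)x_j^t=\frac{\gamma\lambda(d_i,d_j)}{\mu^t\cdot d_j}\le\frac{\gamma}{\mu^t\cdot d_i}\le x_i^t.
\]
A newcomer with share $1$ is not envied, by SI. Thus $(*)$ holds.

Next, we prove feasibility. Fix a step $k$ and a resource $r_0$. Let $L=\{i\le k:d_{ir_0}<1/2\}$. We will show that
\begin{equation}\label{budget}
N_k\le|L|/4.
\end{equation}
The load of $r_0$ is then at most $\sum_id_{ir_0}+N_k\le k-|L|/2+|L|/4\le k$.

Assume that $N_k>0$, and let $\tau\in\{0,\ldots,k-1\}$ be the last index with $N_\tau\le N_k/2$. Convexity gives $N_t-N_{t-1}\le\mu^t\cdot(U^t-U^{t-1})$. Summing over $\tau<t\le k$ and using the equality in (\ref{kkt}), we get
\begin{equation}\label{cost}
\frac{N_k}2\le\gamma\sum_{i\le k}c_i,\qquad\text{where } c_i=\sum_{t=\max\{i,\tau+1\}}^k\frac{b_i^t-b_i^{t-1}}{1+b_i^t}.
\end{equation}
Since $c_i\le b_i^k$, the agents outside $L$ satisfy
\begin{equation}\label{heavy}
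\sum_{i\notin L}c_i\le2U_{r_0}^k\le2N_k.
\end{equation}
Let $t_i=\max\{i,\tau\}$. The term $t=i$ of $c_i$, if present, is below $1$. Every other term is at most $\ln(x_i^t/x_i^{t-1})$. Therefore
\begin{equation}\label{light}
c_i\le1+\ln\frac{x_i^k}{x_i^{t_i}}\le1+\ln\Big(1+\frac{b_i^k}{x_i^{t_i}}\Big).
\end{equation}

To bound these ratios, let $\bar\mu_r=\max_{\tau<t\le k}\mu_r^t$. For $t>\tau$ we have $(\mu_r^t)^Q=(U_r^t)^P/N_t^P$. Monotonicity of $U^t$ and $N_t$ gives
\[
\bar\mu_r^Q\le\frac{(U_r^{\tau+1})^P}{N_{\tau+1}^P}+\sum_{t=\tau+2}^k\frac{(U_r^t)^P-(U_r^{t-1})^P}{N_t^P}.
\]
Summing over $r$ and using $N_{\tau+1}>N_k/2$, we have
\[
\|\bar\mu\|_Q^Q\le1+\sum_{t=\tau+2}^k\frac{N_t^P-N_{t-1}^P}{N_t^P}\le1+P\ln\frac{N_k}{N_{\tau+1}}\le1+P\ln2.
\]
Now apply (\ref{kkt}) at step $\tau$ to the agents $i\le\tau$, if any, and at step $i$ to each agent $i>\tau$. By H\"older's inequality and $P\ge2$,
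\begin{equation}\label{growth}
\gamma\sum_{i\le k}\frac{b_i^k}{x_i^{t_i}}\le N_k+\bar\mu\cdot U^k\le(2+P\ln2)N_k\le2PN_k.
\end{equation}

Since $\gamma\le1/8$, (\ref{cost}) and (\ref{heavy}) give $N_k/4\le\gamma\sum_{i\in L}c_i$. In particular, $L\neq\emptyset$. Put $\eta=N_k/(\gamma|L|)$. By (\ref{light}), (\ref{growth}) and concavity of the logarithm,
\[
\eta\le4+4\ln(1+2P\eta)\le4+4\ln(16P)+\frac\eta2,
\]
where the last inequality uses $1+2P\eta\le16P(1+\eta/8)$. Hence $\eta\le8\ln(44P)=1/(4\gamma)$, which is (\ref{budget}). \q

\vspace{2mm}
The doubly logarithmic loss is unavoidable, even for the core and without any of the four properties.

\head{Theorem 2.} Let $h$ be a positive integer and $m\ge2^{8^h}$. If a mechanism is in the $\alpha$-core on all instances with $m$ resources and $2h4^h$ agents, then $\alpha\le24/h$. Consequently, the optimal ratio is $\Theta(1/\log\log m)$, both for the core and for proportional fairness.

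\noindent{\bf Proof.} Consider a complete $4$-ary tree of height $h$, with its leaves ordered from left to right. For each leaf $u$ in turn, $2h$ agents $(u,a)$ arrive, one for each {\it label} $a\in[2h]$. So $n=2h4^h$. Let $u^j$ be the ancestor of $u$ at height $j$.

There is one resource for each map $\omega$ from the internal nodes to $[2h]$. There are $(2h)^{(4^h-1)/3}\le2^{8^h}$ such maps, and we add copies of one resource to reach $m$. The adversary builds a particular map $\xi$. It chooses $\xi(v)$ just after the step of the last agent below $v$. Nodes that finish at the same step are treated from the bottom up.

Call $\omega$ {\it alive at} $u$ if $\omega(v)=\xi(v)$ for every internal node $v$ all of whose leaves precede $u$. Agent $(u,a)$ has the per-task demand
\begin{equation}\label{demand}
D_{(u,a)}(\omega)=\frac1n+\mathbf 1[\omega\text{ is alive at }u]\sum_{j=1}^h2^{-j}\,\mathbf 1[\omega(u^j)=a].
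\end{equation}
This depends only on choices made before the agent arrives. The agent reports the normalized vector, and we write its bundle as $X_{(u,a)}D_{(u,a)}$. The task counts $X_{(u,a)}$ never decrease.

Consider the moment when $\xi(v)$ is to be chosen, for a node $v$ of height $l$. Let
\[
T=\{(u,a):u\text{ is below }v,\ a\neq\xi(u^j)\text{ for all }1\le j<l\}.
\]
Then $|T|\ge h4^l$. We claim that for every resource $\omega$,
\begin{equation}\label{cheap}
\sum_{(u,a)\in T}D_{(u,a)}(\omega)\le3\cdot2^l.
\end{equation}
The terms $1/n$ contribute at most $1$. For each $u$ and $j$, only one label equals $\omega(u^j)$. So the heights $j\ge l$ contribute at most $4^l\sum_{j\ge l}2^{-j}\le2\cdot2^l$.

For the heights $j<l$, let $u_*$ be the last leaf below $v$ at which $\omega$ is alive. If there is none, these heights contribute nothing. Suppose that $(u,a)\in T$ has a nonzero term at height $j<l$. Then $u\le u_*$ and $\omega(u^j)=a\ne\xi(u^j)$. Since $\omega$ is alive at $u_*$, the leaves of $u^j$ cannot all precede $u_*$. Hence $u^j$ is the ancestor of $u_*$ at height $j$, which leaves at most $4^j$ choices of $u$. These heights contribute at most $\sum_{1\le j<l}4^j2^{-j}=2^l-2$, and (\ref{cheap}) follows.

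Apply (\ref{core}) to the $s$ members of $T$ with the fewest tasks. By (\ref{cheap}), the $s$-th smallest task count in $T$ is at least $\alpha s/(3\cdot2^l)$. So the agents below $v$ hold at least $\alpha|T|^2/(6\cdot2^l)\ge\alpha h^28^l/6$ tasks in total. As there are $2h$ labels, the adversary can choose $\xi(v)$ such that
\[
\sum_{u\text{ below }v}X_{(u,\xi(v))}\ge\frac{\alpha h8^l}{12}.
\]

Finally, consider resource $\xi$ at step $n$. It is alive at every leaf. There are $4^{h-l}$ nodes of height $l$, so (\ref{demand}) and irrevocability show that its load is at least
\[
\sum_{l=1}^h4^{h-l}\cdot2^{-l}\cdot\frac{\alpha h8^l}{12}=\frac{\alpha hn}{24}.
\]
Feasibility gives $\alpha\le24/h$. The last assertion follows from Theorem 1 and the choice $h=\lfloor\frac13\log_2\log_2m\rfloor$. \q

\subsection{The power-mean objectives}

For the maxmin objective, DPO forces a ratio of order $1/m$ \cite{Li}. Nash welfare behaves differently.

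\head{Theorem 3.} There is a mechanism satisfying DPO whose competitive ratio for Nash welfare is at least $2/e^2$, for all $m$. For every fixed $p\in[-\infty,1]$ with $p\ne0$, the best competitive ratio of any mechanism for the $p$-mean tends to $0$ as $m\to\infty$.

\noindent{\bf Proof.} Let $z^t$ be the unit Nash allocation of $[t]$. At step $t$, add the largest feasible multiple of $z^t$ to the current allocation. This gives DPO. The multiple is at least $1$, so $x_i^k\ge\sum_{t=i}^kz_i^t$. Let $\|w\|\le k$. By the Cauchy--Schwarz inequality and (\ref{nash}),
\[
\sum_{i\le k}(k-i+1)^2\frac{w_i}{x_i^k}\le\sum_{t\le k}\sum_{i\le t}\frac{w_i}{z_i^t}\le\frac{k^2(k+1)}2.
\]
The AM--GM inequality and $(k!)^{1/k}\ge(k+1)/e$ give $(\prod_iw_i/x_i^k)^{1/k}\le e^2/2$.

Next, let $p\ne0$. Fix $J$, let $R$ be a large integer, and put $g=R^{J+1}$. The agents arrive in $J$ groups of size $g$, and the resources are $0,1,\ldots,Jg$. Agent $i$ of group $j$ has demand $1$ for resource $i$, demand $\delta_j$ for resource $0$, and demand $1/g$ for all others. Here $\delta_j=R^{-j}$ if $p>0$, and $\delta_j=R^{j-J-1}$ if $p<0$.

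Consider step $k=jg$. An allocation that is constant on each group and uses at most $k$ units of resource $0$ is feasible, because every other load is at most $2k/R$. Suppose that a mechanism has ratio $\rho$, and that group $j$ holds $\sigma_jk$ units of resource $0$ at this step. Measure shares in multiples of $k/(g\delta_j)$, so that the average share in group $j$ is $\sigma_j\le1$.

{\bf Case 1}. $p>0$. Each earlier group has average share at most $1/R$. By concavity, $\sum_i(x_i^k)^p\le g(\sigma_j^p+JR^{-p})$. Giving all of resource $0$ to group $j$ makes this sum equal to $g$. So $\rho^p\le\sigma_j^p+JR^{-p}$.

{\bf Case 2}. $p<0$. Give each earlier group a fraction $R^{-1/2}$ of resource $0$, and give the rest to group $j$. The earlier agents get shares at least $R^{1/2}$, and those in group $j$ get $1-o(1)$ as $R\to\infty$. For finite $p$, the sum of the $p$-th powers is $g(1+o(1))$, whereas $\sum_i(x_i^k)^p\ge g\sigma_j^p$ by convexity. For $p=-\infty$, the minimum is $1-o(1)$, whereas $\min_ix_i^k\le\sigma_j$.

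In both cases $\sigma_j\ge\rho-o(1)$. Irrevocability gives $\sum_j\sigma_jjg\le Jg$, so $\rho\le2/(J+1)+o(1)$. The bound persists for larger $m$ by copying a resource, and $J$ is arbitrary. \q

\section{Strategyproof mechanisms}

In (\ref{prog}), an agent's report affects the holdings of other agents, and through them its own later prices. To obtain SP, we instead make {\it offers} at fixed steps and let each agent keep its largest offer.

A {\it rule} for a set of agents maps their reports $d$ to offers $\phi_i(d)\ge0$. Call it {\it admissible} if, for all $i$, $j$, $d$ and normalized $d_i'$,
\begin{equation}\label{adm}
\lambda(d_i,d_i')\,\phi_i(d_i',d_{-i})\le\phi_i(d),\qquad \lambda(d_i,d_j)\,\phi_j(d)\le\phi_i(d).
\end{equation}
These inequalities express truthfulness and absence of envy. Constant rules are admissible, and so is $\phi_i=1/(\pi\cdot d_i)$ for a fixed nonzero $\pi\ge0$. Positive multiples, maxima and minima of admissible rules are admissible. If every share is the maximum of a fixed list of offers satisfying the first inequality, then the mechanism satisfies SP.

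The following two lemmas supply further rules. The first is the partial allocation mechanism of Cole, Gkatzelis and Goel \cite{Cole}, whose proof we include for convenience.

\head{Lemma 1.} For any set of $t$ agents, there is an admissible rule $y$ with $z_i/e\le y_i\le z_i$, where $z$ is their unit Nash allocation. In particular, $\|y\|\le1$, and $\|y_S\|\ge|S|/(et)$ for every subset $S$.

\noindent{\bf Proof.} For a list $d$ of positive vectors, not necessarily normalized, let $1/Z(d)$ be the maximum of $\prod_iw_i$ subject to $\|w\|\le1$. Put $Z=1$ for the empty list. The function $Z$ is symmetric, nondecreasing, and homogeneous of degree one in each vector. Let $y_i=Z(d_{-i})/Z(d)$. If $\lambda d_i\le d_i'$, then $\lambda Z(d)\le Z(d_i',d_{-i})$. If $\lambda d_i\le d_j$, then $\lambda Z(d_{-j})\le Z(d_{-i})$. This proves (\ref{adm}).

For $t=1$ we have $y=z$. Otherwise, let $z'$ be the unit Nash allocation without $i$. Then $z_i/y_i=\prod_{j\neq i}z_j'/z_j\ge1$. By (\ref{nash}) and AM--GM, this product is at most $(t/(t-1))^{t-1}\le e$. The bound on $\|y_S\|$ follows from (\ref{nash}) with $w=z_S$. \q

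\head{Lemma 2.} Let $B\subseteq[t]$ and $1\le s\le|B|$. Let $q_r$ be the $s$-th smallest of the numbers $d_{jr}$, $j\in B$. Then
\[
\kappa_i^{B,s}=\frac1{2\max_r\min\{d_{ir},q_r\}}
\]
is an admissible rule for $[t]$.

\noindent{\bf Proof.} For fixed $q$, put $\psi(d)=\max_r\min\{d_r,q_r\}$. If $\lambda\le1$ and $\lambda d\le d'$, then $\lambda\psi(d)\le\psi(d')$. This gives the second inequality of (\ref{adm}), and also the first for $i\notin B$.

For $i\in B$, let $q_r'$ be the $s$-th smallest demand for $r$ in $B\setminus\{i\}$, with $q_r'=\infty$ if $s=|B|$. If $d_{ir}\ge q_r'$, then $q_r=q_r'$. If $d_{ir}<q_r'$, then $q_r\ge d_{ir}$. In both cases $\min\{d_{ir},q_r\}=\min\{d_{ir},q_r'\}$. Since $q'$ does not depend on the report of $i$, the same argument applies. \q

\subsection{The Nash objective}

The difficulty with exact SI is that the guaranteed shares may already use all of a resource. Further offers must be paid for by agents who need little of that resource. Simply counting these agents would reward false reports. Lemma 2 lets us use the count without doing so.

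A {\it block} is a set $B=\{t-\ell+1,\ldots,t\}$, where $\ell$ is a power of two, $\ell$ divides $t$, and $t\ge2\ell$. We write $t_B$ and $\ell_B$ for its end and length. Let $y^t$ be the rule of Lemma 1 for $[t]$. At step $t$, for every block $B$ ending at $t$ and every $s\in[\ell_B]$, each agent $i\le t$ receives the offer
\begin{equation}\label{offer}
\phi_i^{B,s}=\min\Big\{\frac{\ell_Bs}{8t}\,y_i^t,\ \kappa_i^{B,s}\Big\}.
\end{equation}
The share $x_i^k$ is the maximum of $1$ and all offers made to $i$ up to step $k$.

\head{Theorem 4.} This mechanism is feasible and satisfies SI, DEF and SP. Its competitive ratio for Nash welfare is at least $10^{-6}$, for all $m$ and $n$.

\noindent{\bf Proof.} SI and irrevocability hold by definition. Each offer comes from an admissible rule for all present agents, which gives SP and $(*)$.

For feasibility, fix $k$ and $r$, and let $L=\{i\le k:d_{ir}<1/2\}$. Suppose that $x_i^k=\phi_i^{B,s}>1$ with $s>|B\cap L|$. Then $q_r\ge1/2$, so $x_i^kq_r>1/2$. The definition of $\kappa$ gives $x_i^k\min\{d_{ir},q_r\}\le1/2$, and hence $x_i^kd_{ir}\le1/2$. In the remaining cases, either $x_i^k=1$ or $x_i^k=\phi_i^{B,s}$ with $s\le|B\cap L|$. Thus we always have
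\[
x_i^kd_{ir}\le\max\{d_{ir},1/2\}+\sum_{B:\,i\le t_B\le k}\frac{\ell_B|B\cap L|}{8t_B}\,y_i^{t_B}d_{ir}.
\]
The blocks containing an agent $j$ have distinct lengths, and $\ell_B<j\le t_B$. So $\sum_{B\ni j}\ell_B/t_B\le2$. Summing over $i$ and using $\|y^t\|\le1$, we obtain
\begin{equation}\label{spare}
U_r(x^k)\le k-\frac{|L|}2+\sum_{j\in L}\sum_{B\ni j}\frac{\ell_B}{8t_B}\le k-\frac{|L|}4.
\end{equation}

Next, consider a block $B$ of length $\ell$ ending at $t\le k$, and a subset $S\subseteq B$ of size $j\ge1$. We claim that
\begin{equation}\label{group}
\|x_S^k\|\ge\frac{\ell j^2}{200k^2}.
\end{equation}
Take $s=\lceil j/3\rceil$ in (\ref{offer}), and let $r$ maximize $q_r$. Then $\kappa_i^{B,s}\ge1/(2q_r)$ for all $i$. At least $j-s+1\ge2j/3$ members of $S$ have $d_{ir}\ge q_r$. Each of them satisfies $x_i^k\ge1/(2q_r)$ or $x_i^k\ge\ell sy_i^t/(8t)$. If at least $j/3$ satisfy the first inequality, they hold at least $j/6$ units of $r$. Otherwise at least $j/3$ satisfy the second, and Lemma 1 gives $\|x_S^k\|\ge\ell j^2/(72et^2)$. Both bounds imply (\ref{group}). By SI, (\ref{group}) also holds for $B=S=\{1\}$.

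Let $K$ be the largest power of two not exceeding $k$. Partition $[K]$ into $\{1\}$ and the blocks $(1,2],(2,4],\ldots,(K/2,K]$. Partition $(K,k]$ into blocks of decreasing length, following the binary expansion of $k-K$.

Let $w>0$ satisfy $\|w\|\le k$, and let $B$ be a part of length $\ell$. Apply (\ref{group}) to the $j$ members of $B$ with the smallest ratios $x_i^k/w_i$. It shows that the $j$-th smallest ratio is at least $\ell j^2/(200k^3)$. Since $\ell!\ge(\ell/e)^\ell$, multiplying over all agents gives
\[
\Big(\prod_{i\le k}\frac{x_i^k}{w_i}\Big)^{1/k}\ge\frac1{200e^2}\prod_B\Big(\frac{|B|}k\Big)^{3|B|/k}=\frac{2^{-3E}}{200e^2},
\]
where $E$ is the entropy, in bits, of the part containing a uniformly random agent.

Within each of the two partitions, rank the parts $1,2,\ldots$ by nonincreasing length. Every part is at least as long as all later parts together. So the expected rank of a random agent's part is at most $2$. Give a part of rank $a$ the weight $2^{-a-1}$. These weights sum to at most $1$, and Gibbs' inequality gives $E\le2+1=3$. The ratio is therefore at least $1/(200e^2\cdot512)>10^{-6}$. \q

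\head{Corollary 1.} A single mechanism satisfying SI and DEF is optimal, up to constant factors, for the core, proportional fairness and Nash welfare simultaneously.

\noindent{\bf Proof.} Run the mechanisms of Theorems 1 and 4 separately, and give each agent the larger share. This preserves SI, $(*)$ and the three guarantees. The larger share is at most the share in Theorem 4 plus the bonus in Theorem 1. Feasibility follows by adding (\ref{budget}) and (\ref{spare}). \q

\subsection{The core objective}

We now apply Lemma 1 on $O(\log\log m)$ time scales. Agents who arrive in between face exponential prices, as in online routing \cite{Awerbuch93}. Let
\[
H=\lceil\log_2(2+\ln m)\rceil,\qquad R=2^H,\qquad \beta=\frac1{2(H+2)},\qquad c=\frac1{12}.
\]
At step $k$, let $K$ be the largest power of two not exceeding $k$. The binary expansion of $k$ splits $[k]$ into consecutive intervals of decreasing length. Let $I_1=[K],I_2,\ldots,I_l$ be those of length at least $K/R$, so that $l\le H+1$. The remaining agents form the {\it tail} $T$, and $|T|<K/R$.

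Let $y^I$ be the rule of Lemma 1 for an interval $I$. Let $\pi^I$ be a vector as in (\ref{nash}), chosen as a function of the reports in $I$ only. Put
\[
\Pi_j=\frac e\beta\big(\pi^{I_1}+\cdots+\pi^{I_j}\big),\qquad \Pi_0=0.
\]
The offers at step $k$ are as follows.

{\bf Case 1}. $T=\emptyset$. With the convention $1/0=\infty$, each $i\in I_l$ is offered
\[
\phi_i=\min\Big\{\beta|I_l|\,y_i^{I_l},\ \frac1{\Pi_{l-1}\cdot d_i}\Big\}.
\]

{\bf Case 2}. $T\ne\emptyset$. For $K\le t<2K$, let $F_r^t$ be the total amount of resource $r$ in the Case 2 offers of steps $K,\ldots,t$. Put $W_r^t=\exp(RF_r^t/(cK))$ and $\nu^k=W^{k-1}/\|W^{k-|T|}\|_1$. Only agent $k$ receives an offer, namely
\[
\phi_k=\min\Big\{\frac{cK}R,\ \frac1{(\Pi_l+\nu^k/c)\cdot d_k}\Big\}.
\]

For a parameter $\epsilon\in(0,1)$, the share $x_i^k$ is the maximum of $1-\epsilon$ and $\epsilon$ times the largest offer made to $i$ so far.

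\head{Theorem 5.} This mechanism is feasible, satisfies DEF and SP, and gives every agent a share of at least $1-\epsilon$. It is $\alpha$-PF, and hence in the $\alpha$-core, for
\[
\alpha=\frac{\epsilon}{2e(H+1)(H+2)+48}=\Omega\Big(\frac\epsilon{(\log\log m)^2}\Big).
\]

\noindent{\bf Proof.} The schedule of offers does not depend on the reports. The price vector in an offer to $i$ depends only on agents who arrived before $i$. So each offer satisfies the first inequality of (\ref{adm}), and SP holds.

For feasibility, it suffices to show that all offers up to step $k$ contain at most $k$ units of each resource. An interval $I$ is served in Case 1 at most once, and its offers contain at most $\beta|I|$ units. The served intervals that start at agent $1$ have total length at most $2k$. Each agent lies in at most $H$ other served intervals. So Case 1 contributes at most $\beta(H+2)k=k/2$.

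In Case 2, each exponent grows by at most $1$, and $\phi_k\,\nu^k\cdot d_k\le c$. Since $e^a\le1+2a$ on $[0,1]$,
\begin{equation}\label{weights}
\|W^k\|_1\le\|W^{k-1}\|_1+\frac{2R}K\|W^{k-|T|}\|_1\le\Big(1+\frac{2R}K\Big)\|W^{k-1}\|_1.
\end{equation}
As $\|W^K\|_1=m$, we have $\|W^t\|_1\le me^{2R}\le e^{3R}$ for $K\le t<2K$. Thus $F_r^t\le3cK$. Summing over the powers of two up to $k$, Case 2 contributes at most $6ck=k/2$. This proves feasibility. Summing the first inequality of (\ref{weights}) over the steps of the current tail also gives $\|\nu^k\|_1\le3$.

Now fix step $k$, and put $\nu^k=0$ if $T=\emptyset$. An agent $i\in I_j$ was served in Case 1 at the end of $I_j$, when the intervals were $I_1,\ldots,I_j$. By Lemma 1 and (\ref{nash}), $\beta|I_j|y_i^{I_j}\ge\beta/(e\,\pi^{I_j}\cdot d_i)$. Hence
\begin{equation}\label{old}
x_i^k\ge\frac{\epsilon}{\Pi_j\cdot d_i}\qquad\text{for } i\in I_j.
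\end{equation}
An agent $i\in T$ was served on arrival, with the same intervals and with $\nu^i\le\nu^k$. Hence
\begin{equation}\label{new}
x_i^k\ge\epsilon\min\Big\{\frac{cK}R,\ \frac1{(\Pi_l+\nu^k/c)\cdot d_i}\Big\}\qquad\text{for } i\in T.
\end{equation}

These bounds give $(*)$. A share of $1-\epsilon$ is never envied. In Case 1, a new bundle $\epsilon\phi_jd_j$ is not envied within $I_l$, by admissibility. It costs at most $\epsilon$ at prices $\Pi_{l-1}$, so by (\ref{old}) it is not envied by earlier agents. In Case 2, the bundle $\epsilon\phi_kd_k$ costs at most $\epsilon$ at prices $\Pi_l+\nu^k/c$, and its share is at most $\epsilon cK/R$. By (\ref{old}) and (\ref{new}), nobody envies it.

Finally, let $w\ge0$. Since $w_i\le\|w\|$ and $|T|<K/R$, (\ref{old}) and (\ref{new}) give
\[
\epsilon\sum_{i\le k}\frac{w_i}{x_i^k}\le\Big(\Pi_l+\frac{\nu^k}c\Big)\cdot U(w)+\frac R{cK}\sum_{i\in T}w_i\le\Big(\frac{e(H+1)}\beta+\frac4c\Big)\|w\|.
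\]
This is the claimed bound. \q

\section{Conclusion and Future Work}

With arriving agents and irrevocable allocations, the unavoidable loss is of order $\log\log m$ for the core and proportional fairness, and a constant for Nash welfare. The constant can be achieved together with SI, DEF and SP.

Three questions remain. First, we do not know whether a strategyproof mechanism can match Theorem 1, or whether Theorem 5 holds with exact SI. Second, Theorems 3 and 4 leave open whether a constant Nash ratio is compatible with all four properties of dynamic DRF at once. Third, our mechanisms solve convex programs, whereas dynamic DRF takes linear time per step for fixed $m$ \cite{Li}. Combinatorial versions with better constants would be valuable in practice.

\end{document}
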